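# Nonlocal Problems at the Critical Lipschitz Constant for Maximal Monotone Inclusions with Volterra and One-Sided Lipschitz Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani and Torres-Valdebenito solved maximal monotone differential inclusions in a separable Hilbert space with a convex-valued one-sided Lipschitz perturbation, a Lipschitz Volterra kernel and a nonlocal condition $x(0)=h(x(\cdot))$. They require a strict smallness condition on the Lipschitz constant $L_h$ of $h$. We determine how far this condition can be relaxed. Let $\rho$ solve the scalar Volterra equation formed with the moduli of the two perturbations. For every $L_h>1/\rho(T)$ there is a problem with bounded $h$ and no solution. At the critical value $L_h=1/\rho(T)$ a solution exists for every bounded $h$, without any compactness assumption, provided that $\rho$ is not constant near $T$. For bounded $h$ whose increments are dominated by a measure $\nu$, no restriction on $\rho$ is needed, and the exact condition is $\int\rho\,d\nu\le1$. When the one-sided Lipschitz modulus is zero and there is no memory, a periodic solution exists as soon as the period map sends some nonempty bounded set into itself. An example in $\mathbb R^3$ shows that one bounded trajectory is not enough.

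**Keywords:** Differential inclusion, maximal monotone operator, Volterra kernel, one-sided Lipschitz condition, nonlocal condition, periodic solution.

**Mathematics Subject Classification:** 34G25, 34B10, 34C25, 47J35, 47H10.

## 1. Introduction

Evolution inclusions governed by maximal monotone operators describe dissipative and constrained dynamics [5]. Uncertainty enters through a set-valued perturbation, and memory through a Volterra term. When the initial state depends on the whole trajectory, one arrives at the problem

$$
\begin{cases}
\dot x(t)\in -A(t)x(t)+F(t,x(t))+\displaystyle\int_0^t g(t,s,x(s))\,ds,\quad t\in[0,T],\\
x(0)=h(x(\cdot)).
\end{cases}\tag{1}
$$

In infinite dimension, the one-sided Lipschitz (OSL) condition on $F$ can replace compactness. Its stability theory goes back to Donchev and Farkhi [9], and nonlocal problems without memory were studied in [1, 4]. Jourani and Torres-Valdebenito [12] added the Volterra term and time-dependent operators. Let $L_F$ be the OSL modulus of $F$, and let $L_g$ and $L_h$ be the Lipschitz moduli of $g$ and $h$. Their Theorems 4 and 5 give a solution of (1) when

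$$
L_h\exp\left[2\int_0^T\Big(L_F(t)+\int_0^tL_g(t,s)\,ds\Big)dt\right]<1. \tag{2}
$$

Their proof rests on Nadler's contraction theorem [17] and uses (2) without the factor $2$.

The periodic, antiperiodic and mean value conditions listed in [12, Example 1] all have $L_h=1$. They never satisfy (2), even if $L_F=0$ and $g=0$. For single-valued dissipative equations such critical problems are classical, because the period map is nonexpansive [6, 7]. For set-valued perturbations, the periodic existence results known to us use strict dissipativity or compactness; see for instance [18].

The purpose of this work is to locate the exact limit of the theory and to decide what happens at the limit. Let $\rho$ be the solution of

$$
\dot\rho(t)=L_F(t)\rho(t)+\int_0^tL_g(t,s)\rho(s)\,ds,\qquad\rho(0)=1. \tag{3}
$$

Under the assumptions of Section 3 we prove the following.

* If $L_h\rho(T)>1$, problem (1) can have no solution, even for bounded $h$ (Theorem 1).
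* If $L_h\rho(T)\le1$, $h$ is bounded and $\rho$ is not constant near $T$, then (1) has a solution (Theorem 2(a)).
* If $h$ is bounded and $\|h(x)-h(y)\|\le\int\|x-y\|\,d\nu$, then $\int\rho\,d\nu\le1$ is sufficient for every $\rho$, and this bound cannot be increased (Theorems 1 and 2(b)).
* If $L_F=0$ and $g=0$, a nonempty bounded set that every trajectory starting in it re-enters at time $T$ yields a periodic solution (Theorem 3). Neither $L_F=0$ nor "every" can be dropped (Examples 1 and 2).

The main contribution is the case of equality. It cannot be treated by a fixed point theorem for initial states, because the set of values of $h$ on the trajectories issued from a point need not be closed (Remark 1). One has to make the trajectories themselves converge, and their natural norm is not Hilbertian. We therefore construct a Hilbert norm on initial states and trajectories in which an auxiliary solution map is nonexpansive with no loss in the constant. Its weight is the invariant measure of a Markov operator attached to (3) and to $h$.

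One critical configuration is left open: a general Lipschitz $h$ when $\rho$ is constant near $T$ (Remark 2).

**Organization of the paper.** Section 2 contains two general tools. Section 3 states the assumptions and proves a Filippov-type estimate. Section 4 contains the main results, Section 5 treats the periodic problem, and Section 6 concludes. The fixed point principle of Section 2 is proved in the Appendix.

## 2. Preliminaries

Throughout, $\mathcal H$ is a separable real Hilbert space, $\mathbb B(x;r)$ is a closed ball, and $\mathbb B:=\mathbb B(0;1)$. The metric projection onto a closed convex set $C$ is $P_C$.

**A Grönwall inequality.**

**Lemma 1.** *Let $d\ge0$ be continuous on $[0,T]$, and let $\ell,e,\gamma\in L^1(0,T)$ with $e,\gamma\ge0$. Suppose that*

$$
d(t)^2\le d(r)^2+2\int_r^t(\ell d^2+ed+\gamma)\qquad(0\le r\le t\le T).
$$

*Then $d\le U+\sqrt2\exp(2\|\ell\|_1)\|\gamma\|_1^{1/2}$, where $\dot U=\ell U+e$ and $U(0)=d(0)$.*

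*Proof.* The function $d^2$ is the sum of $2\int_0^t(\ell d^2+ed+\gamma)$ and a continuous nonincreasing function. Put $E(t):=\exp(-\int_0^t\ell)$. Integration by parts gives

$$
(Ed)^2(t)\le d(0)^2+2\int_0^TE^2\gamma+2\int_0^t(Ee)(Ed).
$$

By the quadratic Grönwall lemma [5, Lemma A.5],

$$
(Ed)(t)\le d(0)+\Big(2\int_0^TE^2\gamma\Big)^{1/2}+\int_0^tEe .
$$

Divide by $E(t)$. ∎

**A fixed point principle.** The theorems of Markin [16] and Lim [14] on set-valued nonexpansive maps require compact values, which are not available here. We use the following version as a tool and prove it in the Appendix.

**Proposition 1.** *Let $\mathcal C$ be a nonempty closed bounded convex subset of a Hilbert space. Let $\Phi:\mathcal C\rightrightarrows\mathcal C$ have nonempty closed values, and suppose that*

$$
d(y,\Phi(x'))\le\|x-x'\|\qquad\text{for all }x,x'\in\mathcal C,\ y\in\Phi(x).
$$

*Then $\Phi$ has a fixed point.*

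## 3. Standing Assumptions and Some Consequences

Write $D(t):=\overline{D(A(t))}$, which is closed and convex. Put $\Delta:=\{(t,s):0\le s\le t\le T\}$ and $H_F(t,x,p):=\sup_{v\in F(t,x)}\langle p,v\rangle$. We work in the framework of [12].

$(\mathcal H_A)$ Each $A(t)$ is maximal monotone, and one of the following holds.

1. $A(t)$ does not depend on $t$.
2. $t\mapsto A(t)$ is absolutely continuous for Vladimirov's pseudo-distance, and $d(0,A(t)x)\le c(t)(1+\|x\|)$ on $D(A(t))$, with $c$ integrable.

$(\mathcal H_F)$ The map $F:[0,T]\times\mathcal H\rightrightarrows\mathcal H$ has nonempty convex weakly compact values. The graph of $F(t,\cdot)$ is norm$\times$weak closed and depends measurably on $t$. There are nonnegative $l_F,L_F\in L^1(0,T)$ such that, for a.e. $t$ and all $x,y\in D(t)$,

$$
\sup_{v\in F(t,x)}\|v\|\le l_F(t)(1+\|x\|),\qquad H_F(t,x,x-y)-H_F(t,y,x-y)\le L_F(t)\|x-y\|^2 .
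$$

$(\mathcal H_g)$ The map $g:\Delta\times\mathcal H\to\mathcal H$ is Carathéodory. There are nonnegative $l_g,L_g\in L^1(\Delta)$ such that, for a.e. $(t,s)$ and all $x,y\in D(s)$,

$$
\|g(t,s,x)\|\le l_g(t,s)(1+\|x\|),\qquad\|g(t,s,x)-g(t,s,y)\|\le L_g(t,s)\|x-y\| .
$$

The map $h$ goes from $C([0,T];\mathcal H)$ to $D(0)$. It is called *bounded* if its range is bounded, which is automatic when $D(0)$ is bounded. The function $\rho$ in (3) is nondecreasing, and $\rho\ge1$.

**Consequences of $(\mathcal H_A)$.** For $\xi\in D(0)$ and $f\in L^1(0,T;\mathcal H)$, the problem $\dot x\in-A(t)x+f$, $x(0)=\xi$, has a unique solution, denoted by $x(\xi,f)$. In case 1 it is the weak solution of [5, Theorem 3.4]. In case 2 it is absolutely continuous; see [13] and [12, Corollary 1.1]. The same holds on subintervals. Solutions are continuous, satisfy $x(t)\in D(t)$, and can be restricted and concatenated. Two solutions $x,x'$ with forcing terms $f,f'$ satisfy

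$$
\|x(t)-x'(t)\|^2\le\|x(r)-x'(r)\|^2+2\int_r^t\langle f-f',x-x'\rangle\qquad(r\le t). \tag{4}
$$

By Lemma 1, they also satisfy

$$
\|x(t)-x'(t)\|\le\|x(r)-x'(r)\|+\int_r^t\|f-f'\|. \tag{5}
$$

No other property of $A$ is used. As in [12], a *solution* of (1) is a function $x=x(h(x),f)$ with $f(t)\in F(t,x(t))+\int_0^tg(t,s,x(s))\,ds$ a.e.

**Consequences of $(\mathcal H_F)$.** We use two standard facts.

* If $u$ and $p$ are measurable, then $F(t,u(t))$ has a measurable selection maximizing $\langle p(t),\cdot\rangle$; see [8, Chapter III].
* Suppose that $u_n(t)\in D(t)$, $u_n\to u$ a.e., $f_n\rightharpoonup f$ in $L^1$, and $f_n(t)\in F(t,u_n(t))$. Then $f(t)\in F(t,u(t))$ a.e.; see the convergence theorem in [3, Section 1.4].

Fix a nonnegative $\lambda\in L^1(0,T)$ and put $G(t,x):=F(t,x)-\lambda(t)x$. This map satisfies $(\mathcal H_F)$ with growth function $l:=l_F+\lambda$ and with the real-valued modulus $\ell:=L_F-\lambda$.

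Let $\xi\in D(0)$, $e\in L^1(0,T;\mathcal H)$ and $\eta\in[0,1]$. We call $x=x(\xi,f+e)$ an *$\eta$-solution for $(\xi,e)$* if there is a measurable $u$ such that, a.e.,

$$
u(t)\in D(t),\qquad\|u(t)-x(t)\|\le\eta,\qquad f(t)\in G(t,u(t)).
$$

The set of $0$-solutions is $\operatorname{Sol}_\lambda(\xi,e)$. With $y:=x(\xi,e)$, inequality (5) gives

$$
\|f(t)\|\le l(t)\Big(2+\|y\|_\infty+\int_0^t\|f\|\Big). \tag{6}
$$

Hence $\|f\|\le m:=(2+\|y\|_\infty)\exp(\|l\|_1)\,l$, and the $\eta$-solutions for $(\xi,e)$ are uniformly bounded.

**Lemma 2.** *Let $x_n$ be $\eta_n$-solutions for the same pair $(\xi,e)$, with $\eta_n\to0$ and $x_n\to z$ a.e. Then a subsequence converges uniformly to some $x\in\operatorname{Sol}_\lambda(\xi,e)$, and $x=z$ a.e.*

*Proof.* The selections $f_n$ are bounded by $m$, so a subsequence converges weakly in $L^1$ to some $f$. Moreover $f(t)\in G(t,z(t))$ a.e. Put $x:=x(\xi,f+e)$. By (4),

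$$
\|x_n(t)-x(t)\|^2\le4\int_0^Tm\|x_n-z\|+2\int_0^t\langle f_n-f,z-x\rangle .
$$

Both terms tend to zero, so $x=z$ a.e. The last integral therefore vanishes, and the convergence is uniform. ∎

The next lemma follows the successive approximation scheme of [9, 12]; see also [11] for sweeping processes under compactness assumptions. We need an outer forcing term and a modulus of either sign, so we give the proof.

**Lemma 3 (Filippov-type estimate).** *The sets $\operatorname{Sol}_\lambda(\xi,e)$ are nonempty. Given $x\in\operatorname{Sol}_\lambda(\xi,e)$, another pair $(\xi',e')$ and $\varepsilon>0$, there is $x'\in\operatorname{Sol}_\lambda(\xi',e')$ such that*

$$
\|x(t)-x'(t)\|\le U(t)+\varepsilon\quad\text{on }[0,T],\qquad\dot U=\ell U+\|e-e'\|,\quad U(0)=\|\xi-\xi'\|.
$$

*Proof.* Take $m$ large enough for both pairs. Let $x$ be an $\eta$-solution for $(\xi,e)$, with associated functions $f$ and $u$, and let $\eta'\in(0,1]$. Choose a partition $(t_k)$ of $[0,T]$ with $\int_{t_k}^{t_{k+1}}m\le\eta'$.

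Start from $x'(0)=\xi'$ and suppose that $x'$ is known up to $t_k$. On $[t_k,t_{k+1}]$, let $u'$ be the solution with forcing $e'$ and $u'(t_k)=x'(t_k)$. Choose a measurable $f'(t)\in G(t,u'(t))$ maximizing $\langle u(t)-u'(t),\cdot\rangle$. Continue $x'$ with forcing $f'+e'$.

By (5), $\|u'(t)-x(\xi',e')(t)\|\le\int_0^{t_k}\|f'\|$. Thus $f'$ satisfies (6) for the pair $(\xi',e')$, and $\|f'\|\le m$. Using (5) again, $\|u'-x'\|\le\eta'$. So $x'$ is an $\eta'$-solution for $(\xi',e')$. The same construction with arbitrary selections shows that $\eta'$-solutions always exist.

The OSL condition gives $\langle f-f',u-u'\rangle\le\ell\|u-u'\|^2$. Therefore

$$
\langle f-f',x-x'\rangle\le\ell\|x-x'\|^2+(\eta+\eta')(2m+C|\ell|).
$$

Here and below, constants $C$ do not depend on $\eta$, $\eta'$ or $x$. Inequality (4) and Lemma 1 yield

$$
\|x-x'\|\le U+C\sqrt{\eta+\eta'}. \tag{7}
$$

Now let $x_0$ be an $\eta_0$-solution for $(\xi',e')$, and put $\eta_n:=4^{-n}\eta_0$. Apply (7) repeatedly with both pairs equal to $(\xi',e')$. This gives $\eta_n$-solutions $x_n$ with $\|x_{n+1}-x_n\|_\infty\le C\sqrt{2\eta_n}$. By Lemma 2, their limit belongs to $\operatorname{Sol}_\lambda(\xi',e')$. It lies within $2C\sqrt{2\eta_0}$ of $x_0$. This proves nonemptiness. For the estimate, obtain $x_0$ from $x$ by (7) with $\eta=0$, and take $\eta_0$ small. ∎

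## 4. The Main Results

For a finite nonnegative Borel measure $\nu$ on $[0,T]$, consider the condition

$$
\|h(x)-h(y)\|\le\int_{[0,T]}\|x(t)-y(t)\|\,d\nu(t)\qquad\text{for all }x,y\in C([0,T];\mathcal H). \tag{8}
$$

### 4.1. Nonexistence above the Threshold

Let $(e_n)_{n\ge0}$ be the canonical basis of $\ell^2$ and $S$ the right shift. For $0<\varepsilon\le1$ we use Kakutani's map [10],

$$
\Gamma_\varepsilon(x):=\varepsilon(1-\|P_{\mathbb B}x\|)e_0+SP_{\mathbb B}x .
$$

It takes values in $\mathbb B$ and is $\sqrt{1+\varepsilon^2}$-Lipschitz. It has no fixed point. Indeed, every coordinate of a fixed point $x$ would equal $\varepsilon(1-\|x\|)$, which forces both $x=0$ and $\|x\|=1$.

**Theorem 1 (Nonexistence).** *Let $L_F\in L^1(0,T)$ and $L_g\in L^1(\Delta)$ be nonnegative, and let $\int\rho\,d\nu>1$. In $\mathcal H=\ell^2$ there are data satisfying $(\mathcal H_A)$, $(\mathcal H_F)$, $(\mathcal H_g)$ with these moduli, and a bounded $h$ satisfying (8), for which (1) has no solution. In particular, for every $L>1/\rho(T)$ this occurs with a bounded $L$-Lipschitz map $h$.*

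*Proof.* Take $A=0$, $F(t,x)=\{L_F(t)x\}$ and $g(t,s,x)=L_g(t,s)x$. The trajectories are $x(t)=\rho(t)x(0)$. Put $c:=\int\rho\,d\nu$, choose $\varepsilon\in(0,1]$ with $\sqrt{1+\varepsilon^2}\le c$, and define

$$
h(x):=\Gamma_\varepsilon\Big(\frac1c\int x\,d\nu\Big).
$$

Then (8) holds, and the nonlocal condition reads $x(0)=\Gamma_\varepsilon(x(0))$, which is impossible. For the last assertion take $\nu=L\delta_T$. ∎

### 4.2. Existence at the Threshold

**Theorem 2 (Existence in the critical case).** *Assume $(\mathcal H_A)$, $(\mathcal H_F)$ and $(\mathcal H_g)$, and let $h$ be bounded. Suppose that one of the following holds.*

(a) *The map $h$ is $L_h$-Lipschitz for the uniform norm, $L_h\rho(T)\le1$, and $\rho(t)<\rho(T)$ for all $t<T$.*

(b) *The map $h$ satisfies (8), and $\int\rho\,d\nu\le1$.*

*Then (1) has a solution.*

By Theorem 1, the inequalities in (a) and (b) are necessary and sufficient for the solvability of all problems in the respective classes. The restriction on $\rho$ in (a) says that $L_F(t)+\int_0^tL_g(t,s)\,ds$ does not vanish a.e. on any interval $(T-\delta,T)$.

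For example, let $L_F=0$ and $L_g\equiv k>0$. Then (2) reads $L_he^{kT^2}<1$, whereas the exact condition for bounded $h$ is $L_h\cosh(\sqrt k\,T)\le1$.

Before the proof we give two consequences. The first concerns the classical nonlocal conditions.

**Corollary 1.** *Assume $(\mathcal H_A)$ and $(\mathcal H_F)$, with $L_F=0$, $g=0$ and $D(0)$ bounded. Let $\alpha$ be a signed measure on $[0,T]$ of total variation at most $1$. Suppose that $\int x\,d\alpha\in D(0)$ for every continuous $x$ with $x(t)\in D(t)$. Then the inclusion has a solution with $x(0)=\int x\,d\alpha$.*

*Proof.* Apply (b) with $\nu=|\alpha|$ and $h(x)=P_{D(0)}\int x\,d\alpha$. ∎

If $D(t)\equiv D$ is bounded, this covers the periodic condition, the mean value condition and convex multipoint conditions. If moreover $D=-D$, it covers the antiperiodic condition and all multipoint conditions with $\sum|\alpha_i|\le1$.

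The second consequence removes boundedness below the threshold. Since $\rho(T)\le\exp\big[\int_0^TL_F+\iint_\Delta L_g\big]$, it recovers the existence assertion under (2).

**Corollary 2.** *Assume $(\mathcal H_A)$, $(\mathcal H_F)$ and $(\mathcal H_g)$. If $h$ is $L_h$-Lipschitz and $L_h\rho(T)<1$, then (1) has a solution.*

*Proof.* After adding a small constant to $L_F$, we may assume that $\rho$ is strictly increasing. Fix $\bar\xi\in D(0)$ and put $y:=x(\bar\xi,0)$. The projection $P_r$ onto $\mathbb B(\bar\xi;r)$ maps $D(0)$ into itself. Theorem 2(a) gives a trajectory with $x(0)=P_rh(x)$.

By (4) and the assumptions, $d:=\|x-y\|$ satisfies the hypothesis of Lemma 1 with $\ell=L_F$, $\gamma=0$ and

$$
e(t)=\int_0^tL_g(t,s)d(s)\,ds+(1+\|y\|_\infty)\Big(l_F(t)+\int_0^tl_g(t,s)\,ds\Big).
$$

Comparison with the corresponding linear Volterra equation gives $d\le r\rho+C$, with $C$ independent of $r$. For large $r$,

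$$
\|h(x)-\bar\xi\|\le\|h(y)-\bar\xi\|+L_h(r\rho(T)+C)<r .
$$

Hence $P_rh(x)=h(x)$. ∎

### 4.3. Proof of Theorem 2

∘ *Choice of the parameters.* We choose a function $\lambda>0$ a.e. and a probability measure $\sigma$ on $[0,T]$:

$$
\text{in case (a):}\qquad\lambda(t):=\frac1T\log\frac{\rho(T)}{\rho(t)},\qquad\sigma:=\delta_T;
$$

$$
\text{in case (b):}\qquad\lambda:=1,\qquad\sigma:=\rho\nu+\Big(1-\int\rho\,d\nu\Big)\delta_T .
$$

We assume for now that $T\in\operatorname{supp}\sigma$. The other possibility is treated in the last step. Put

$$
k(t,s):=L_g(t,s)\frac{\rho(s)}{\rho(t)},\qquad\kappa(t):=\int_0^tk(t,s)\,ds,\qquad\beta(t):=\exp\Big(-\int_0^t(\lambda+\kappa)\Big).
$$

Equation (3) says that $\dot\rho/\rho=L_F+\kappa$.

∘ *An invariant measure.* For bounded measurable $\phi$, define

$$
(K\phi)(t):=\beta(t)\int_0^t\frac1{\beta(r)}\Big(\lambda(r)\phi(r)+\int_0^rk(r,s)\phi(s)\,ds\Big)dr=\int_0^tK(t,s)\phi(s)\,ds .
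$$

The kernel satisfies $K(t,s)\ge\beta(T)\lambda(s)$ for $s<t$. Also

$$
\beta+K1=1. \tag{9}
$$

For a finite nonnegative measure $\mu$, let $\mu K$ be the measure with density $s\mapsto\int_{(s,T]}K(t,s)\,d\mu(t)$. Then $\int K\phi\,d\mu=\int\phi\,d(\mu K)$. By (9), the mass of $\mu K$ is at most $1-\beta(T)$ times the mass of $\mu$. Consequently

$$
\pi:=\sum_{n\ge1}\sigma K^n
$$

is a finite absolutely continuous measure. Its density is at least $\beta(T)\lambda(s)\sigma((s,T])$, which is positive a.e. So $\pi$ and Lebesgue measure have the same null sets.

By construction $(\sigma+\pi)K=\pi$. Comparing masses and using (9), we get $\int\beta\,d(\sigma+\pi)=1$. Hence, for every number $b$ and every bounded measurable $\phi$,

$$
\int(\beta b+K\phi)\,d(\sigma+\pi)=b+\int\phi\,d\pi. \tag{10}
$$

Let $\mathcal X$ be the Hilbert space $\mathcal H\times L^2(\pi;\mathcal H)$ with the norm

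$$
\|(\xi,z)\|_{\mathcal X}^2:=\|\xi\|^2+\int\frac{\|z\|^2}{\rho^2}\,d\pi .
$$

∘ *The auxiliary map.* Let $R:=\sup\|h\|$. Fix $\bar\xi$ in the range of $h$, and put $y:=x(\bar\xi,0)$. Let $M$ be the nondecreasing solution of

$$
\dot M(t)=\Big(l_F(t)+2\lambda(t)+\int_0^tl_g(t,s)\,ds\Big)(1+M(t)),\qquad M(0)=2R+\|y\|_\infty .
$$

The set

$$
\mathcal C:=\{(\xi,z)\in\mathcal X:\ \xi\in D(0)\cap R\mathbb B,\ \ z(t)\in D(t)\cap M(t)\mathbb B\ \text{ a.e.}\}
$$

is closed, bounded and convex, and it contains $(\bar\xi,y)$. For $(\xi,z)\in\mathcal C$, define

$$
e_z(t):=\lambda(t)z(t)+\int_0^tg(t,s,z(s))\,ds,\qquad\Phi(\xi,z):=\{(h(x),x):x\in\operatorname{Sol}_\lambda(\xi,e_z)\}.
$$

At a fixed point of $\Phi$ the terms $-\lambda x$ and $\lambda z$ cancel. So every fixed point gives a solution of (1).

The values of $\Phi$ are nonempty by Lemma 3. They lie in $\mathcal C$. Indeed, comparing $x\in\operatorname{Sol}_\lambda(\xi,e_z)$ with $y$ by (5) gives

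$$
\|x(t)\|-M(t)\le\int_0^t(l_F+\lambda)(\|x\|-M),
$$

and Grönwall's inequality gives $\|x\|\le M$.

The values of $\Phi$ are also closed. If $(h(x_n),x_n)\in\Phi(\xi,z)$ converges in $\mathcal X$, then a subsequence of $(x_n)$ converges a.e. By Lemma 2, a further subsequence converges uniformly to some $x\in\operatorname{Sol}_\lambda(\xi,e_z)$. Since $h$ is continuous, the limit in $\mathcal X$ is $(h(x),x)$.

∘ *Estimate of the trajectories.* Let $(\xi,z),(\xi',z')\in\mathcal C$, let $x\in\operatorname{Sol}_\lambda(\xi,e_z)$, and let $\varepsilon>0$. Take $x'\in\operatorname{Sol}_\lambda(\xi',e_{z'})$ and $U$ from Lemma 3. Put $\phi:=\|z-z'\|/\rho$ and $V:=U/\rho$. By $(\mathcal H_g)$ and the identity $\dot\rho/\rho=L_F+\kappa$,

$$
\dot V(t)\le-(\lambda(t)+\kappa(t))V(t)+\lambda(t)\phi(t)+\int_0^tk(t,s)\phi(s)\,ds .
$$

Hence $V\le\beta\|\xi-\xi'\|+K\phi$. By (9), the right-hand side is an average, so Jensen's inequality gives

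$$
\|x(t)-x'(t)\|\le\rho(t)\sqrt{Q(t)}+\varepsilon,\qquad Q:=\beta\|\xi-\xi'\|^2+K(\phi^2). \tag{11}
$$

∘ *Estimate of the nonlocal term.* We claim that

$$
\|h(x)-h(x')\|\le\Big(\int Q\,d\sigma\Big)^{1/2}+\varepsilon. \tag{12}
$$

In case (b) this follows from (8), (11) and the Cauchy–Schwarz inequality, because $\nu\le\rho\nu\le\sigma$.

In case (a), the definition of $K$ shows that $Q/\beta$ is nondecreasing. Each of $\int_t^T\lambda$ and $\int_t^T\kappa$ is at most $\log(\rho(T)/\rho(t))$. Therefore

$$
Q(t)\le\frac{\beta(t)}{\beta(T)}\,Q(T)\le\frac{\rho(T)^2}{\rho(t)^2}\,Q(T).
$$

So (11) gives $\|x-x'\|_\infty\le\rho(T)\sqrt{Q(T)}+\varepsilon$. Now (12) follows from $L_h\le L_h\rho(T)\le1$.

∘ *The fixed point.* By (11), (12) and the triangle inequality,

$$
\|(h(x),x)-(h(x'),x')\|_{\mathcal X}\le\Big(\int Q\,d(\sigma+\pi)\Big)^{1/2}+C\varepsilon ,
$$

where $C$ depends only on $\pi$. By (10), the integral equals exactly $\|(\xi,z)-(\xi',z')\|_{\mathcal X}^2$. Since $\varepsilon$ is arbitrary, Proposition 1 applies to $\Phi$, and (1) has a solution.

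∘ *The case $T\notin\operatorname{supp}\sigma$.* This occurs only in (b), when $\int\rho\,d\nu=1$ and $T^*:=\max\operatorname{supp}\nu<T$. Then $h(x)$ depends only on the restriction of $x$ to $[0,T^*]$.

If $T^*>0$, the case already proved gives a solution on $[0,T^*]$. If $T^*=0$, then $h$ defines a nonexpansive self-map of $D(0)\cap R\mathbb B$, and we take a fixed point as $x(0)$.

To continue $x$ to $[T^*,T]$, apply the case already proved on that interval. Use the constant nonlocal map with value $x(T^*)$, take $\nu=0$, and replace $F$ by $F+\int_0^{T^*}g(t,s,x(s))\,ds$. ∎

## 5. Selected Examples and Remarks

**The periodic problem.** For the periodic condition, boundedness of $h$ can be replaced by a dynamical assumption.

**Theorem 3 (Periodic solutions).** *Assume $(\mathcal H_A)$ and $(\mathcal H_F)$, with $L_F=0$, $g=0$ and $D(T)\subset D(0)$. Suppose that there is a nonempty bounded set $O\subset D(0)$ such that every trajectory with $x(0)\in O$ satisfies $x(T)\in O$. Then there is a trajectory with $x(0)=x(T)$.*

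The set $O$ need not be closed or convex. For $T$-periodic data on $[0,\infty)$, such a set exists whenever the trajectories issued from one point are uniformly bounded: take their values at the times $nT$.

*Proof.* Fix $\bar\xi\in O$ and $r>\sup_{o\in O}\|o-\bar\xi\|$. Let $P_r$ be the projection onto $\mathbb B(\bar\xi;r)$. Apply Theorem 2(b) with $\nu=\delta_T$ and $h(x):=P_rP_{D(0)}x(T)$. We obtain a trajectory with $x(0)=P_rx(T)$. Lemma 3 with $\lambda=0$ gives

$$
d(x(T),O)\le d(x(0),O).
$$

Suppose that $x(T)\ne x(0)$. Then $\|x(0)-\bar\xi\|=r$ and $x(T)=x(0)+s(x(0)-\bar\xi)$ for some $s>0$. For every $o\in O$ we have $\langle x(0)-\bar\xi,x(0)-o\rangle\ge0$, and hence

$$
\|x(T)-o\|^2\ge\|x(0)-o\|^2+s^2r^2 .
$$

This contradicts the preceding inequality. ∎

**Example 1 (No positive modulus is admissible).** Let $L_F\ge0$ be integrable, with $\tau:=\int_0^TL_F>0$. In $\ell^2$, take the normal cone operator $A=N_{\mathbb B}$, $g=0$, and

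$$
F(t,x):=\{L_F(t)(\Gamma_1(x)-x)\}.
$$

Then $(\mathcal H_F)$ holds with modulus $L_F$, and $O=\mathbb B$ is bounded and invariant. We show that there is no trajectory with $x(0)=x(T)$.

The equation $\dot y=\Gamma_1(y)-y$ leaves $\mathbb B$ invariant. By uniqueness, the trajectories of the inclusion are $x(t)=y(\int_0^tL_F)$. Suppose that $y(0)=y(\tau)$, and put

$$
\bar y:=\int_0^\tau y,\qquad c:=\int_0^\tau(1-\|y\|).
$$

Integrating the equation gives $\bar y=ce_0+S\bar y$. All coordinates of $\bar y$ therefore equal $c$, so $c=0$ and $\|y\|\equiv1$. But then

$$
0=\langle\dot y,y\rangle=\langle Sy,y\rangle-1,
$$

which forces $Sy=y$. This is impossible for a unit vector.

Together with Theorem 3, this settles the periodic problem on the unit ball of $\ell^2$. The sweeping process has a periodic solution for every $F$ with a given modulus $L_F\ge0$ if and only if $L_F=0$ a.e.

**Example 2 (One bounded trajectory is not enough).** For single-valued $F$ with $L_F=0$ and periodic data, one bounded trajectory implies a periodic one, by the theorem of Browder and Petryshyn [7]. This fails for set-valued $F$, already in $\mathbb R^3$. Take $T=1$, $A=0$, $g=0$ and

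$$
F(x):=\{\omega\times x+\omega:\ \omega\in\Omega\},\qquad\Omega:=\{(u_1,u_2,1):u_1^2+u_2^2\le1\}.
$$

This map is Lipschitz and has compact convex values. Each map $x\mapsto\omega\times x$ is skew, so $L_F=0$.

The curve $x(t)=(\cos2t,\sin2t,0)$ is a bounded trajectory, with $\omega(t)=(-\sin2t,\cos2t,1)$. Thus from each point of a circle some trajectory stays on that circle forever.

Suppose that a trajectory satisfies $x(0)=x(1)$, and let $\omega(t)\in\Omega$ be a corresponding measurable control. The time-one map of $\dot n=\omega\times n$ is a rotation, so it has an axis. Hence this equation has a solution with $\|n\|=1$ and $n(0)=n(1)=:n_0$. Since $\frac d{dt}\langle n,x\rangle=\langle n,\omega\rangle$, we get $\int_0^1\langle n,\omega\rangle=0$.

Use the identity $\omega=\langle n,\omega\rangle n+n\times\dot n$ and the equality $\int_0^1\dot n=0$ to write

$$
\int_0^1\omega=\int_0^1\Big(\langle n,\omega\rangle(n-n_0)+(n-n_0)\times\dot n\Big).
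$$

The left-hand side has third coordinate $1$. On the right-hand side,

$$
|\langle n,\omega\rangle|+\|\dot n\|\le\sqrt2\,\|\omega\|\le2,\qquad\|n(t)-n_0\|\le\sqrt2\min\{t,1-t\}.
$$

Its norm is therefore at most $1/\sqrt2$, a contradiction.

So "every trajectory" cannot be replaced by "some trajectory" in Theorem 3. The example also shows that boundedness of $h$ cannot be dropped from Theorem 2(b).

**Remark 1 (Initial states do not suffice).** In $\ell^2$, take $T=1$, $A=0$, $g=0$ and $F\equiv\mathbb B$. Let $\Lambda e_n:=\frac n{n+1}e_n$ and

$$
h(x):=\tfrac12\min\{1,\|\Lambda(x(1)-x(0))\|\}\,e_0 .
$$

This map satisfies (8) with $\nu=\frac12(\delta_0+\delta_1)$. For every $\xi$, the set $h(\operatorname{Sol}_0(\xi,0))$ is the half-open segment $[0,\frac12)e_0$.

Proposition 1 applies to the closure of this set. However, the fixed point $\frac12e_0$ of the closure is not the initial state of any solution of (1). This is why Section 4.3 needs a Hilbert norm that controls the whole trajectory.

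**Remark 2 (The remaining case).** Theorem 2 does not cover a general Lipschitz $h$ with $L_h\rho(T)=1$ when $\rho$ is constant near $T$. The basic instance is $L_F=0$, $g=0$ and $L_h=1$, with $h$ bounded.

In this instance, apply Lemma 3 and Proposition 1 to $\xi\mapsto\overline{h(\operatorname{Sol}_0(\xi,0))}$. We obtain an initial state $\xi$ from which the nonlocal condition can be met with arbitrarily small error. It is met exactly if $\operatorname{Sol}_0(\xi,0)$ is compact. We do not know whether an exact solution always exists.

## 6. Conclusions

The smallness condition of [12] can be relaxed to $L_h\rho(T)<1$, and no constant above $1/\rho(T)$ is admissible. For bounded $h$, the critical value itself is admissible in two cases: when $\rho$ is not constant near $T$, and when $h$ is dominated by a measure with $\int\rho\,d\nu\le1$. No compactness of the perturbation, of the evolution or of $h$ is required. In particular, the periodic problem with $L_F=0$ and no memory is solvable on a fixed bounded domain. On unbounded domains the set-valued theory differs from the single-valued one, because one bounded trajectory no longer guarantees a periodic solution.

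## Appendix: Proof of Proposition 1

The radial projections below are suggested by the classical strategy in the lion and man game, in which the lion stays on the radius through the man [15, 19]. We use two standard results.

* *Ekeland's principle* [20]. Let $\Psi$ be continuous and bounded above on a complete metric space, and let $\varepsilon>0$. There is $\bar m$ with $\Psi(\bar m)\ge\sup\Psi-\varepsilon$ and $\Psi(m)\le\Psi(\bar m)+\varepsilon\,d(m,\bar m)$ for all $m$.
* *Asplund's theorem* [2]. A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set.

Replace $\Phi$ by $\Phi\circ P_{\mathcal C}$. It is then defined on the whole space $\mathcal X$, has closed graph and bounded range, and has the same fixed points. Suppose that it has none. The set

$$
\mathcal M:=\{(a,x,y)\in\mathcal X^3:\ y\in\Phi(x),\ x\in[a,y]\}
$$

is nonempty and closed. We give it the sum of the three norm distances. For $(a,x,y)\in\mathcal M$ we have $x\ne y$, so we may put

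$$
r:=\|x-a\|,\qquad u:=\frac{y-a}{\|y-a\|},\qquad\mu:=\frac{\|y-x\|}{\|y-a\|}\in(0,1].
$$

∘ *Step 1: variations in $\mathcal M$.* Fix $(a,x,y)\in\mathcal M$, $b\in\mathcal X$ and $\tau\in\mathbb R$, with $\tau\ge0$ or $r>0$. Put $b^\perp:=b-\langle b,u\rangle u$. We claim that for small $\delta>0$ there is $(a+\delta b,x_\delta,y_\delta)\in\mathcal M$ such that $\|x_\delta-a-\delta b\|=r+\delta\tau$ and

$$
\|x_\delta-x\|+\|y_\delta-y\|\le\frac{6\delta}\mu\big\|(\tau+\langle b,u\rangle)u+\mu b^\perp\big\|+o(\delta). \tag{13}
$$

Let $P_\delta$ be the projection onto $\mathbb B(a+\delta b;r+\delta\tau)$. Recall that $r=(1-\mu)\|y-a\|$ and that

$$
\Big\|\frac v{\|v\|}-\frac w{\|w\|}\Big\|^2\le\frac{\|v-w\|^2}{\|v\|\,\|w\|}\qquad(v,w\ne0).
$$

Hence there is a closed ball $B$ centred at $y$ such that, for all small $\delta$, the ball $B$ misses $\mathbb B(a+\delta b;r+\delta\tau)$ and $P_\delta$ is $(1-\frac34\mu)$-Lipschitz on $B$. Differentiating in $\delta$ gives

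$$
P_\delta y-x=\delta\big((\tau+\langle b,u\rangle)u+\mu b^\perp\big)+o(\delta).
$$

Start from $(x_0,y_0):=(x,y)$. Put $x_{n+1}:=P_\delta y_n$, and choose $y_{n+1}\in\Phi(x_{n+1})$ with

$$
\|y_{n+1}-y_n\|\le(1+\tfrac\mu4)\|x_{n+1}-x_n\| .
$$

As long as the points $y_n$ stay in $B$, we have $\|x_{n+1}-x_n\|\le(1-\frac\mu2)^n\|P_\delta y-x\|$. The total displacements of $x_n$ and $y_n$ are then at most $\frac2\mu\|P_\delta y-x\|$ and $\frac4\mu\|P_\delta y-x\|$, respectively.

For small $\delta$ the points $y_n$ therefore never leave $B$. The sequences converge to $x_\delta$ and $y_\delta$, with $y_\delta\in\Phi(x_\delta)$ and $x_\delta=P_\delta y_\delta$. This proves the claim.

∘ *Step 2: choice of a functional.* For $p\in\mathcal X$, put

$$
\Psi_p(a,x,y):=\|x-a\|-\|a\|^2+\langle p,a\rangle,\qquad W(p):=\sup_{\mathcal M}\Psi_p .
$$

Since $\|x-a\|\le\|y\|+\|a\|$ and $y\in\mathcal C$, the convex function $W$ is finite and locally bounded, hence continuous. Fix $p$ at which it is Fréchet differentiable.

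Let $m_j=(a_j,x_j,y_j)$ be given by Ekeland's principle for $\Psi_p$ with $\varepsilon=1/j$. For every $q$,

$$
\langle q,a_j\rangle\le W(p+q)-W(p)+\frac1j .
$$

Subtract $\langle q,\nabla W(p)\rangle$ and take the supremum over $\|q\|=s$. Let $j\to\infty$ and then $s\to0$. This shows that $a_j\to\nabla W(p)$.

∘ *Step 3: convergence.* Let $r_j,u_j,\mu_j$ be the quantities associated with $m_j$. Insert the variations of Step 1 into Ekeland's inequality, divide by $\delta$, and let $\delta\to0$.

With $b=0$ and $\tau=1$, estimate (13) gives $\mu_j\le6/j$. In particular $r_j>0$ for $j>6$.

With arbitrary $b$ and $\tau=-\langle b,u_j\rangle$, the factor $\mu_j$ cancels in (13). We obtain

$$
\langle b,\,p-2a_j-u_j\rangle\le\frac7j\|b\|\qquad(j>6).
$$

Hence $(u_j)$ converges in norm. The numbers $r_j=\Psi_p(m_j)+\|a_j\|^2-\langle p,a_j\rangle$ converge as well, and so does $x_j=a_j+r_ju_j$. Finally,

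$$
\|y_j-x_j\|=\mu_j\|y_j-a_j\|\to0 .
$$

Since the graph of $\Phi$ is closed, the limit of $(x_j)$ is a fixed point. This contradiction completes the proof. ∎
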